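# The Domain Markov Property for Nonlocal Operators and the Characterization of Fractional Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for every non-integer $s>0$ and in every dimension, the fractional Gaussian field of order $s$ on a bounded open set is the only random field, up to a scalar factor and a deterministic shift, with zero boundary values and the domain Markov property for $(-\Delta)^s$. No moments, scaling or invariance are assumed. The proof rests on a criterion that determines the operators whose domain Markov property forces Gaussianity. For a positive convolution operator on $\mathbb R^d$, the criterion is that the symbol is not a rational function. For integer $s$, where the first statement is false, we give a characterization under a third moment bound. These results answer a question of Berestycki, Powell, and Ray for all $s>0$. Earlier answers covered $s\le1$, under moment and scaling assumptions.

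## 1 Introduction

The fractional Gaussian field of order $s>0$ on an open set $D\subset\mathbb R^d$ is the centered Gaussian field that vanishes outside $D$ and has precision operator $\Lambda=(-\Delta)^s$ (Lodhia, Sheffield, Sun, and Watson, 2016). The family contains the Gaussian free field ($s=1$), the membrane field ($s=2$), the log-correlated field ($s=d/2$), and fractional Brownian bridges ($d=1$).

Each of these fields has the *domain Markov property*. For every ball $U$, it is the sum of two independent fields, of which one vanishes outside $\overline U$ and the other solves $\Lambda\varphi=0$ in $U$. The question studied here is whether this property identifies the field.

Berestycki, Powell, and Ray (2020) characterized the planar free field by the domain Markov property, conformal invariance, zero boundary values, and fourth moments. They later reduced the moment assumption to order $1+\varepsilon$ (2021). Aru and Powell (2022) treated all dimensions $d\ge2$, with scaling in place of conformal invariance. Question 6.5 of Berestycki et al. (2020) asks for a characterization of the fractional fields.

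The closest work to ours is that of Aru and Woessner (2024), who answered this question for $0<s<1$ and $d\ge2$. They replace independence by a weaker martingale condition. They also assume fourth moment bounds, exact asymptotics for variances in small balls, and that the field can be tested against fractional Poisson kernels. They explain that the restriction to $s\le1$ comes from the mean value property used in their proof. In dimension one, Hu, Nualart, and Song (2009) and Mishura and Valkeila (2011) give characterizations of fractional Brownian motion of a different kind, modeled on Lévy's theorem.

Our approach comes from the study of parameter priors. Geiger and Heckerman (1999, Theorem 8) consider a random vector $\mu$ with a density and a positive definite matrix $W$ with no zero entry. They show that if $\mu_1$ is independent of $\mu_2+W_{22}^{-1}W_{12}'\mu_1$ for every partition of the coordinates, then $\mu$ is normal with precision proportional to $W$. This hypothesis, global parameter independence, is a domain Markov property. Indeed, in

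$$\mu=(0,\ \mu_2+W_{22}^{-1}W_{12}'\mu_1)+(\mu_1,\ -W_{22}^{-1}W_{12}'\mu_1),$$

the first summand lives on the second block, and the rows of $W$ in that block annihilate the second summand. Their proof equates the factorizations given by different blocks and solves the resulting functional equation. It needs no moments because $W$ couples the blocks. When $s$ is not an integer, $\Lambda$ couples every two points of space.

This paper makes two contributions. The first is a determination of the operators for which the domain Markov property forces Gaussianity (Section 2). The second is a characterization of the fractional Gaussian fields of all positive orders (Sections 3 and 4). The main case is the following.

**Theorem** *Let $d\ge1$, let $D\subset\mathbb R^d$ be bounded and open, and let $s>0$ not be an integer. A random field $h$ with the same law as $-h$ is a multiple of the fractional Gaussian field of order $s$ on $D$ if and only if it has the domain Markov property and zero boundary values.*

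This is contained in Theorem 9. Theorem 10 shows that for self-similar fields the boundary condition can be dropped too. Both theorems fail for every integer $s$. Theorem 11 covers all $s>0$ under a martingale assumption.

## 2 Markov Fields for a General Operator

We state the assumptions and a functional equation (Section 2.1), show that certain third differences vanish (Section 2.2), and solve the equation (Section 2.3).

### 2.1 The Assumptions

Let $D\subset\mathbb R^d$ be nonempty and open, and let $\mathcal D=C_c^\infty(D)$. All test functions are real. A *ball* is an open ball $B(x,r)$ whose closure lies in $D$. We write $\mathbb B=B(0,1)$ and $f_{x,r}=f((\cdot-x)/r)$.

Let $E$ be a Fréchet space with continuous inclusions $\mathcal D\subset E\subset C^\infty(\mathbb R^d)$, and let $W:\mathcal D\to E$ be linear and continuous. A *field* $h$ is a family of real random variables $(h,f)$, $f\in E$, that is almost surely linear in $f$ and continuous in probability. Its characteristic functional is $\chi(f)=\mathbb E e^{i(h,f)}$. We denote by $Wh$ the process $(h,Wg)$, $g\in\mathcal D$. Constants count as normal variables.

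A field is *carried by* a closed set if $(h,f)=0$ whenever $f$ vanishes near that set. It is *$W$-harmonic* in an open set $U$ if $(h,Wg)=0$ for all $g\in C_c^\infty(U)$.

**Assumption 1 (Domain Markov property)** *For every ball $U$, $h$ has the law of $h^U+\varphi^U$, where $h^U$ and $\varphi^U$ are independent fields, $h^U$ is carried by $\overline U$, and $\varphi^U$ is $W$-harmonic in $U$.*

Thus $\chi$ has one factorization for each ball. The first factor depends only on $f$ near $\overline U$. The second is unchanged when $Wg$ is added to $f$, for $g\in C_c^\infty(U)$. Consequently,

$$\chi(f+Wg)\,\chi(f')=\chi(f'+Wg)\,\chi(f)\tag{1}$$

whenever $g\in C_c^\infty(U)$ and $f=f'$ near $\overline U$.

Assumption 1 does not always imply Gaussianity. Suppose that, for some $x\in D$, a nonzero real polynomial $q$ satisfies

$$(q(\partial)Wg)(x)=0\quad\text{for all } g\in C_c^\infty(D\setminus\{x\}).\tag{2}$$

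Let $(h,f)=\xi\,(q(\partial)f)(x)$, where $\xi$ is any random variable. Then Assumption 1 holds, with $h^U=h$ if $x\in U$ and $\varphi^U=h$ otherwise. The next assumption excludes this example. It takes the place of the nonzero entries in the theorem of Geiger and Heckerman.

**Assumption 2 (Nonlocality)** *For every $x\in D$, Equation 2 holds only for $q=0$.*

We use it through the following lemma. Prescribing Taylor coefficients from a distance is the device by which Dipierro, Savin, and Valdinoci (2017) approximate arbitrary functions by $s$-harmonic ones.

**Lemma 1** *Suppose Assumption 2 holds. Let $A\subset D$ be compact, $k\in E$, and $M\ge1$. There are $\rho,C>0$ with the following property. For all $x\in A$ and $0<r<\rho$, there exist $g'\in\mathcal D$ vanishing on $B(x,\rho)$ and $e\in C_c^\infty(B(x,2r))\subset\mathcal D$ such that*

$$k=Wg'+e\ \text{ near }\overline{B(x,r)},\qquad \|e\|_{C^N}\le Cr^{M-N}\quad(0\le N\le M).$$

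**Proof:** Fix $x_0\in A$. The map $g\mapsto(\partial^\alpha Wg(x_0))_{|\alpha|<M}$ on $C_c^\infty(D\setminus\{x_0\})$ is onto, because a nonzero functional annihilating its range would give a solution of Equation 2. Choose finitely many functions whose images form a basis. They vanish near $x_0$. For $x$ near $x_0$, the corresponding vectors at $x$ still form a basis, with bounded inverse matrix.

Cover $A$ by finitely many such neighborhoods. We obtain $\rho>0$ and, for each $x\in A$, a function $g'$ vanishing on $B(x,\rho)$ such that all derivatives of $k-Wg'$ of order less than $M$ vanish at $x$. These functions $g'$ lie in a bounded subset of a finite-dimensional subspace of $\mathcal D$. Decrease $\rho$ so that the closed $2\rho$-neighborhood of $A$ lies in $D$.

Take $\theta\in C_c^\infty(B(0,2))$ equal to one near $\overline{\mathbb B}$, and put $e=\theta_{x,r}(k-Wg')$. Taylor's formula gives the bound. $\Box$

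We also need a standard partition. Fix $\psi\ge0$ in $C_c^\infty(\mathbb R^d)$ whose support has diameter less than one and whose translates by the points $z$ of a lattice sum to one. For $g\in\mathcal D$ and small $r$, the *$r$-partition* of $g$ consists of the nonzero functions $g_1,\dots,g_J$ of the form $g\,\psi(\cdot/r-z)$. They sum to $g$, and

$$J=O(r^{-d}),\qquad \|g_j\|_{C^N}=O(r^{-N}).$$

Choosing $x_j\in\operatorname{supp}g_j$, we have $g_j\in C_c^\infty(B(x_j,r))$.

### 2.2 Third Differences

Choose a continuous seminorm $p$ on $E$ such that $|\chi-1|\le1/2$ on $\Omega=\{p<1\}$. Let $L$ be the principal logarithm of $\chi$ on $\Omega$. It is continuous, $L(0)=0$, and $|L|\le1$. Write $\delta_uL(f)=L(f+u)-L(f)$.

Call a triple $(u,v,w)$ in $E$ *null* if

$$\delta_{t_1u}\,\delta_{t_2v}\,\delta_{t_3w}L(f)=0$$

for all real $t_1,t_2,t_3$ and all $f$ for which the eight points involved lie in $\Omega$. The order of the entries does not matter.

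**Lemma 2** *When two entries are fixed, the third entries that give a null triple form a linear space. Under Assumption 1, the following triples are null for every $l\in E$:*

*(a) $(Wg,k,l)$, if $k$ vanishes near $\operatorname{supp}g$;*

*(b) $(Wg,Wg',l)$, if $g$ and $g'$ have disjoint supports.*

**Proof:** The function $F=\delta_{t_1u}\delta_{t_2v}L$ is defined on an open convex set. Suppose it is constant on all segments parallel to $w_1$ and on all segments parallel to $w_2$. The endpoints of a segment parallel to $w_1+w_2$ can be joined inside that set by a fine staircase with steps parallel to $w_1$ and $w_2$. So $F$ is constant on this segment too. This proves the first claim.

For (a), a partition of unity reduces us to $g\in C_c^\infty(U)$ with $k$ vanishing near $\overline U$. Equation 1 says that $\delta_{t_1Wg}\delta_{t_2k}L(f)\in2\pi i\mathbb Z$. Its modulus is at most 4, so it is zero.

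For (b), use a cutoff in $\mathcal D$ to write $l=l_1+l_2$, where $l_1$ vanishes near $\operatorname{supp}g$ and $l_2$ vanishes near $\operatorname{supp}g'$. By (a), both $(Wg,l_1,Wg')$ and $(Wg',l_2,Wg)$ are null. $\Box$

Part (b) is the comparison of two factorizations. The difference method is that of the classical proof of the Skitovich–Darmois theorem (Kagan, Linnik, and Rao, 1973). That theorem and its vector form (Ghurye and Olkin, 1962) require an invertible coupling between the blocks, and Lemma 1 gives only an approximate inverse. Without moments, $L$ need not be differentiable, so the errors cannot be estimated one at a time. We remove them by averaging over the base point.

**Lemma 3** *Under Assumptions 1 and 2, $(Wg,k,l)$ is null for all $g\in\mathcal D$ and $k,l\in E$.*

**Proof:** Scalars can be absorbed in $g,k,l$. So let $T=\delta_{Wg}\delta_k\delta_lL$, and suppose that the parallelepiped $\Pi$ with vertex $f$ and edges $Wg,k,l$ lies in $\Omega$. We must show that $T(f)=0$.

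Choose $c>0$ with $p\le1-2c$ on $\Pi$, and fix $\varepsilon>0$. Let $A'\subset D$ be a compact neighborhood of $A=\operatorname{supp}g$. By continuity, there are $N$ and $\eta>0$ such that

$$p(\zeta)<c\quad\text{and}\quad|T(f+\zeta)-T(f)|<\varepsilon\tag{3}$$

for every $\zeta\in\mathcal D$ supported in $A'$ with $\|\zeta\|_{C^N}\le\eta$.

Let $g_1,\dots,g_J$ be the $r$-partition of $g$, and put $a_j=Wg_j$. Since $W$ is continuous, $\sum_jp(a_j)=O(r^{-N_0})$ for some integer $N_0\ge0$. Define

$$n=\lceil r^{-N_0-1}\rceil,\qquad R=\lceil nJ/r\rceil,\qquad M=N+N_0+2d+3.$$

Note that $M$ does not depend on $r$, and that $JR=O(r^{-N_0-2d-2})$.

Apply Lemma 1 at each $x_j$ to obtain $g_j'$ and $e_j$. The function $k-e_j$ is the sum of $Wg_j'$ and a function vanishing near $\operatorname{supp}g_j$. The supports of $g_j$ and $g_j'$ are disjoint. By Lemma 2,

$$(a_j,\ k-e_j,\ l)\ \text{ is null}.\tag{4}$$

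Every function $\zeta=\sum_jt_je_j$ with $0\le t_j\le R$ satisfies $\|\zeta\|_{C^N}=O(JRr^{M-N})=O(r)$. For small $r$, all these functions therefore satisfy Equation 3.

Now go from $0$ to $Wg$ by taking the steps $a_1/n,\dots,a_J/n$ in order, $n$ times over. Each intermediate point $v$ is within $p$-distance $\sum_jp(a_j)/n=O(r)$ of the segment $[0,Wg]$. For small $r$ this distance is less than $c$, so all points used below lie in $\Omega$. Telescoping gives

$$T(f+\zeta)=\sum\delta_{a_j/n}\,\delta_k\,\delta_lL(f+\zeta+v)=\sum\delta_{a_j/n}\,\delta_{e_j}\,\delta_lL(f+\zeta+v).\tag{5}$$

Each sum runs over the $nJ$ steps, with $v$ the starting point of a step and $a_j/n$ its increment. The second equality uses Equation 4 and the identity $\delta_kF(y)=\delta_eF(y)+\delta_{k-e}F(y+e)$.

Average Equation 5 over $(t_1,\dots,t_J)\in\{0,\dots,R-1\}^J$. In a term containing $\delta_{e_j}$, the sum over $t_j$ telescopes. Since $|\delta_{a_j/n}\delta_lL|\le4$, the average of that term has modulus at most $8/R$. The average of $T(f+\zeta)$ therefore has modulus at most $8nJ/R\le8r$.

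By Equation 3, $|T(f)|\le\varepsilon+8r$. Let $r\to0$ and then $\varepsilon\to0$. $\Box$

### 2.3 Solution of the Functional Equation

**Theorem 4** *Under Assumptions 1 and 2, the process $Wh$ is Gaussian. Moreover, there are a real linear form $\mu$ on $\mathcal D$ and a continuous real bilinear form $K$ on $\mathcal D\times E$ such that, for all $g\in\mathcal D$ and $f\in E$,*

$$\chi(f+Wg)=\chi(f)\exp\Big\{i\mu(g)-\tfrac12K(g,Wg)-K(g,f)\Big\}.\tag{6}$$

*The form $K(g,Wg')$ is symmetric and is the covariance of $Wh$. If $f$ vanishes near $\operatorname{supp}g$, then $K(g,f)=0$.*

**Proof:** Consider $\delta_{Wg}\delta_fL(0)$ for $p(Wg),p(f)<1/4$. It is bounded and continuous, and by Lemma 3 it is locally additive in each argument. It is therefore the restriction of a bilinear form $-K(g,f)$ with $|K(g,f)|\le Cp(Wg)p(f)$. This form is real because $L(-f)=\overline{L(f)}$. Symmetry of $K(g,Wg')$ follows from the definition. The support property follows from Equation 1 and a partition of unity.

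The function $L(Wg)+\frac12K(g,Wg)$ is continuous and locally additive, so it extends to a linear form. Replacing $g$ by $-g$ conjugates it, so it is purely imaginary. Call it $i\mu(g)$. We have proved Equation 6 for $p(Wg),p(f)<1/4$.

We next remove the restriction on $g$. The characteristic function of $(h,Wg)$ agrees near zero with that of a normal law, so $(h,Wg)$ is normal. Hence $t\mapsto\chi(f+tWg)$ extends to an entire function. By analytic continuation, Equation 6 holds for all $g$ when $p(f)<1/4$.

It remains to remove the restriction on $f$. Call $f$ *good* if $\chi(f)\ne0$ and Equation 6 holds at $f$ for every $g$. If $f$ is good, then so is $f+Wg'$, as one sees by dividing Equation 6 for $g+g'$ by Equation 6 for $g'$.

Let $f\in E$ and $x\in D$ be arbitrary. Lemma 1, with $M$ large and $r$ small, gives a ball $U_x$ about $x$ and a function $f^x=Wg'+e$ that agrees with $f$ near $\overline{U_x}$, where $p(e)<1/4$. Thus $f^x+Wg_0$ is good for every $g_0\in\mathcal D$. Apply Equation 1 to the pair $f+Wg_0$ and $f^x+Wg_0$, and use the support property of $K$. This gives Equation 6 at $f+Wg_0$ for every $g\in C_c^\infty(U_x)$.

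Any $g\in\mathcal D$ is a finite sum of functions supported in balls $U_x$. Adding them one at a time gives Equation 6 for $f$ and $g$. $\Box$

**Corollary 5** *Suppose that no nonzero distribution supported at a point of $D$ is $W$-harmonic in $D$. Then Assumption 1 forces $Wh$ to be Gaussian if and only if Assumption 2 holds.*

*In particular, let $D=\mathbb R^d$, and let $W$ be a Fourier multiplier whose symbol $a$ is even, polynomially bounded, and positive almost everywhere. Then Assumption 1 forces $Wh$ to be Gaussian if and only if $a$ is not almost everywhere equal to a rational function.*

**Proof:** The first claim follows from Theorem 4 and the example after Equation 2, with $\xi$ not normal.

For a multiplier, the hypothesis on point-supported distributions holds because $q(i\omega)a(\omega)=0$ almost everywhere implies $q=0$. Equation 2 says that the inverse Fourier transform of $q(i\omega)a(\omega)$ is supported at the origin, that is, $q(i\omega)a(\omega)$ is a polynomial. If $q\ne0$, this makes $a$ rational. Conversely, if $a$ is rational with denominator $b$, take $q(i\omega)=|b(\omega)b(-\omega)|^2$. $\Box$

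## 3 Characterization of Fractional Gaussian Fields

From now on $D$ is bounded, $E=C^\infty(\mathbb R^d)$, and $W=\Lambda$ is the multiplier with symbol $|\omega|^{2s}$, $s>0$. Every random distribution supported in $\overline D$ is a field in our sense. We write $\langle f,g\rangle=\int fg$.

For a bounded open set $V$, let $H_0^s(V)\subset L^2(V)$ be the completion of $C_c^\infty(V)$ in the norm $\|g\|_s=\langle g,\Lambda g\rangle^{1/2}$. For $f\in E$, let $G_Vf\in H_0^s(V)$ represent the functional $g\mapsto\langle f,g\rangle$. Put $\|f\|_{-s}=\|G_Df\|_s$. The *fractional Gaussian field* on $D$ is

$$(X,f)=Z(G_Df),$$

where $Z$ is the isonormal Gaussian process on $H_0^s(D)$.

This field satisfies Assumption 1, with $(X^U,f)=Z(G_Uf)$ (Lodhia et al., 2016). Indeed, $G_Uf$ is the orthogonal projection of $G_Df$ on $H_0^s(U)$, and $G_U\Lambda g=G_D\Lambda g=g$ for $g\in C_c^\infty(U)$. It also satisfies the following assumption.

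**Assumption 3 (Zero boundary values)** *If $\|f_n\|_{-s}\to0$, and each compact subset of $D$ meets only finitely many of the supports of the $f_n\in E$, then $(h,f_n)\to0$ in probability.*

This is modeled on the condition of Berestycki et al. (2021). Our test functions may change sign and may cross $\partial D$, and we do not ask for convergence in mean.

Three lemmas prepare the characterization. The first holds for all $s>0$. Let $\eta_\varepsilon$ be a standard mollifier, and let $V$ be open with $\overline V\subset D$. For small $\varepsilon$, the function $g=(G_Vf)*\eta_\varepsilon$ belongs to $\mathcal D$. Testing $G_Vf$ against translates of $\eta_\varepsilon$ gives

$$\Lambda g=f*\eta_\varepsilon\quad\text{on }\{x:\operatorname{dist}(x,V^c)>\varepsilon\}.\tag{7}$$

Also $\|g\|_s\le\|G_Vf\|_s$, and $g\to G_Vf$ in $H_0^s(D)$ as $\varepsilon\to0$.

**Lemma 6** *Suppose Assumption 3 holds and $(h,\Lambda g)$ is normal with variance $\gamma^2\|g\|_s^2$ for every $g\in\mathcal D$. Then $h$ is Gaussian, and $h-\mathbb Eh$ has the law of $\gamma X$. If $\Lambda h$ is centered, so is $h$.*

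**Proof:** Exhaust $D$ by increasing open sets $V_n$ with $\overline{V_n}\subset D$. Then $G_{V_n}f\to G_Df$. Choose $\varepsilon_n\to0$ so that $g_n=(G_{V_n}f)*\eta_{\varepsilon_n}$ lies in $\mathcal D$ and tends to $G_Df$.

By Equation 7, the functions $f_n=f*\eta_{\varepsilon_n}-\Lambda g_n$ satisfy the support condition of Assumption 3. Moreover, $G_Df_n=G_D(f*\eta_{\varepsilon_n})-g_n\to0$. Since $f*\eta_{\varepsilon_n}\to f$ in $E$, we conclude that $(h,\Lambda g_n)\to(h,f)$ in probability. So $(h,f)$ is normal, with variance $\gamma^2\|G_Df\|_s^2$ and mean $\lim\mathbb E(h,\Lambda g_n)$. $\Box$

In the rest of this section $s$ is not an integer. Away from the origin, the convolution kernel of $\Lambda$ is then $\kappa(z)=c_{d,s}|z|^{-d-2s}$, with $c_{d,s}\neq0$.

**Lemma 7** *If $q\ne0$, then $q(\partial)\kappa$ vanishes on no nonempty open subset of $\mathbb R^d\setminus\{0\}$. In particular, $\Lambda$ satisfies Assumption 2.*

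**Proof:** Otherwise, by analyticity, $q(\partial)\kappa$ vanishes on a component of $\mathbb R^d\setminus\{0\}$. The homogeneous parts of $q$ contribute functions with different degrees of homogeneity, so each contribution vanishes there. Each is even or odd, so it vanishes on all of $\mathbb R^d\setminus\{0\}$.

Thus $q(i\omega)|\omega|^{2s}$ is a polynomial. Restrict it to a line through the origin on which $q(i\omega)$ is not identically zero. It follows that $|t|^{2s}$ is a rational function on $\mathbb R$, which is false. $\Box$

Theorem 4 therefore applies. The next lemma shows that information about $K$ on one open set spreads to all of $D$.

**Lemma 8** *Under Assumption 1, $K(g,f)=\langle g,Pf\rangle$, where $P=\sum_\alpha c_\alpha(x)\partial^\alpha$ is a locally finite sum with smooth coefficients on $D$. If $P$ has no terms of positive order on some nonempty open set $O\subset D$, then $P$ is multiplication by a constant $\gamma^2\ge0$ on all of $D$.*

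**Proof:** The Schwartz kernel of $K$ is supported on the diagonal. Such a kernel is that of a locally finite sum $\sum c_\alpha\partial^\alpha$ with distribution coefficients (Hörmander, 1990, Theorem 5.2.3). By the support property, the representation holds for all $f\in E$.

Fix $x_0\in D$, and let $N$ bound the order of $P$ near $x_0$. Let $g'\in\mathcal D$ vanish near $x_0$. Then $v=K(g',\cdot)$ is a distribution supported in $\operatorname{supp}g'$. For $g$ supported near $x_0$, symmetry gives

$$\langle g,P\Lambda g'\rangle=K(g',\Lambda g)=\langle g,\kappa*v\rangle.$$

Hence $\sum_\alpha c_\alpha\,\partial^\alpha\Lambda g'$ is smooth near $x_0$. By Assumption 2, we can choose finitely many such $g'$ for which the smooth matrix $(\partial^\alpha\Lambda g')_{|\alpha|\le N}$ is invertible near $x_0$. So the $c_\alpha$ are smooth.

Symmetry for functions with disjoint supports now reads

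$$P_x\,\kappa(x-y)=P_y\,\kappa(x-y),\qquad x,y\in D,\ x\ne y,\tag{8}$$

where the subscript shows the variable on which $P$ acts. For $x,y\in O$, this gives $c_0(x)=c_0(y)$, because $\kappa$ has no zero. Call the common value $c$.

For arbitrary $x\in D$, Equation 8 gives

$$\Big(\sum_\alpha c_\alpha(x)\partial^\alpha\kappa-c\,\kappa\Big)(x-y)=0\quad\text{for all } y\in O\setminus\{x\}.$$

By Lemma 7, $c_0(x)=c$ and the other coefficients vanish at $x$. Finally, $c\ge0$ because $K(g,\Lambda g)$ is a variance. $\Box$

We shall read off the order of $P$ by rescaling. Let $O$ be a ball on which $P$ is not identically zero, and let $m$ be its order on $O$. Choose $x\in O$ such that $\sigma=\sum_{|\alpha|=m}c_\alpha(x)\partial^\alpha$ is not zero. For $g\in C_c^\infty(\mathbb B)$ and $f\in E$, a change of variables gives, as $r\to0$,

$$K(g_{x,r},f_{x,r})=r^{d-m}\big(\langle g,\sigma f\rangle+o(1)\big),\qquad\Lambda(g_{x,r})=r^{-2s}(\Lambda g)_{x,r}.\tag{9}$$

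**Theorem 9** *Let $s>0$ not be an integer, and let $D\subset\mathbb R^d$ be bounded and open. If $h$ satisfies Assumptions 1 and 3, then $h$ is Gaussian and $h-\mathbb Eh$ has the law of $\gamma X$ for some $\gamma\ge0$. Conversely, $\gamma X$ satisfies both assumptions.*

**Proof:** The converse was noted above.

There are a compact set $A\subset D$ and $\varepsilon>0$ such that $|\chi(f)|\ge1/2$ for all $f\in C_c^\infty(D\setminus A)$ with $\|f\|_{-s}\le\varepsilon$. Otherwise an exhaustion of $D$ would produce a sequence violating Assumption 3.

For such $f$, Equation 6 and the bound $|\chi(f+t\Lambda g)|\le1$ give

$$\tfrac12t^2K(g,\Lambda g)+tK(g,f)+\log2\ge0\quad\text{for all real }t.$$

Taking the discriminant and using homogeneity in $f$, we obtain

$$K(g,f)^2\le C\,K(g,\Lambda g)\,\|f\|_{-s}^2,\qquad g\in\mathcal D,\ f\in C_c^\infty(D\setminus A).\tag{10}$$

Take a ball $O\subset D\setminus A$. If $P$ is not identically zero on $O$, let $m,x,\sigma$ be as in Equation 9. Choose $f=\Delta^jf_0$, where $0\ne f_0\in C_c^\infty(\mathbb B)$ and $j\ge s$, and put $g=\sigma f$. Then $\langle g,\sigma f\rangle>0$. The integral $\int|\omega|^{-2s}|\hat f|^2$ is finite, so $\|f_{x,r}\|_{-s}^2=O(r^{d+2s})$.

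Apply Equation 10 to $g_{x,r}$ and $f_{x,r}$. By Equation 9, the left side is asymptotic to a positive multiple of $r^{2d-2m}$. The right side is

$$O(r^{d-2s-m}\,r^{d+2s})=O(r^{2d-m}).$$

Hence $m=0$.

In either case $P$ has no terms of positive order on $O$. Lemma 8 gives $K(g,\Lambda g)=\gamma^2\|g\|_s^2$, and Lemma 6 finishes the proof. $\Box$

We now turn to self-similar fields, the setting of Aru and Powell (2022). Here no boundary condition is needed, and the scaling exponent may be arbitrary.

**Theorem 10** *Let $s>0$ not be an integer, $D=\mathbb B$, and $H\in\mathbb R$. Let $h$ be carried by $\overline{\mathbb B}$ and satisfy Assumption 1. Suppose that $(h^{B(x,r)},f_{x,r})$ has the law of $r^{H+d}(h,f)$ for every ball $B(x,r)$ and every $f\in E$. Then $h$ is Gaussian, and the following hold.*

*(a) A nondeterministic field of this kind exists if and only if $s-d/2-H$ is a nonnegative integer.*

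*(b) If $H=s-d/2$, then $h-\mathbb Eh$ has the law of $\gamma X$ for some $\gamma\ge0$.*

**Proof:** Let $U=B(0,1/2)$ and $V=B(0,\rho)$, where $1/2<\rho<1$. For $f\in E$ and small $\varepsilon$, put $g=(G_Vf)*\eta_\varepsilon$. By Equation 7, the normal variable $(h,\Lambda g)$ has the law of the independent sum

$$(h^U,f*\eta_\varepsilon)+(\varphi^U,\Lambda g).$$

By Cramér's theorem, independent summands of a normal variable are normal. So $(h^U,f*\eta_\varepsilon)$ is normal, and

$$\operatorname{Var}(h^U,f*\eta_\varepsilon)\le K(g,\Lambda g).\tag{11}$$

Letting $\varepsilon\to0$ shows that $h^U$ is Gaussian, and hence so is $h$. If $P=0$, Equation 11 shows that $h$ is deterministic.

Suppose $P\ne0$, and take $O,m,x,\sigma$ as in Equation 9. For $g,g'\in C_c^\infty(\mathbb B)$, the harmonic summand in $B(x,r)$ does not contribute to $(h,\Lambda(g_{x,r}))$. Self-similarity therefore gives

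$$K(g_{x,r},\Lambda(g'_{x,r}))=r^{2H+2d-4s}K(g,\Lambda g').$$

By Equation 9, the left side is $r^{d-2s-m}(S(g,g')+o(1))$, where $S(g,g')=\langle g,\sigma\Lambda g'\rangle$. The form $S$ is not zero, since $S(\sigma g',g')=\|\sigma g'\|_s^2$. Comparing exponents gives

$$m=2(s-d/2-H).$$

The form $S$ is symmetric, being a limit of symmetric forms, while integration by parts gives $S(g,g')=(-1)^mS(g',g)$. So $m$ is even. Conversely, $\partial_1^jX$ satisfies the hypotheses with $H=s-d/2-j$. This proves (a).

In case (b), either $P=0$ or $m=0$, so Lemma 8 gives $P=\gamma^2$. The right side of Equation 11 is then at most $\gamma^2\|G_Vf\|_s^2$. This quantity is continuous in $\rho$, because

$$\|G_{B(0,\rho)}f\|_s^2=\rho^{d+2s}\|G_{\mathbb B}(f(\rho\,\cdot))\|_s^2.$$

Let $\varepsilon\to0$ and $\rho\to1/2$, and rescale from $U$ to $\mathbb B$. We get $\operatorname{Var}(h,f)\le\gamma^2\|f\|_{-s}^2$.

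By Equation 6, the covariance of $(h,f)$ and $(h,\Lambda g)$ is $\gamma^2\langle g,f\rangle$. The Cauchy–Schwarz inequality, optimized over $g\in\mathcal D$, gives the reverse bound. $\Box$

## 4 Local versus Nonlocal Operators

When $s$ is an integer, $\Lambda$ is a differential operator and both theorems fail. For Theorem 9, add to $X$ an independent non-normal multiple of a point mass in $D$. Assumptions 1 and 3 still hold. For Theorem 10, take symmetric stable white noise on $\mathbb B$ with index $2d/(d+2s)$, and let $h^U$ be its restriction to $U$. The hypotheses hold with $H=s-d/2$.

A further assumption is thus needed at integer orders. A moment bound in small balls suffices, and with it independence can be weakened as in Aru and Woessner (2024).

**Assumption 4 (Martingale decomposition)** *The field $h$ is square integrable. For every ball $U$ of radius $r$, it has the law of $h^U+\varphi^U$, where $h^U$ is carried by $\overline U$ and $\varphi^U$ is $\Lambda$-harmonic in $U$. Given $\varphi^U$, each $(h^U,f)$ has mean zero and a nonrandom variance. Finally, with $C$ independent of $U$ and $f$,*

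$$\|(h^U,f)\|_{L^3}\le C\,r^{s+d/2}\sup_U|f|.$$

The field $X$ satisfies this assumption, by scaling. Aru and Woessner exploit small balls through a resampling dynamics. We use them to prove Stein's identity (Stein, 1972) directly, which requires no Poisson kernel.

**Theorem 11** *Let $s>0$ and $d\ge1$. Let $D$ be bounded and open, and also connected if $s$ is an integer. A field satisfies Assumptions 3 and 4 if and only if it has the law of $\gamma X$ for some $\gamma\ge0$.*

**Proof:** Only one direction remains. Define $K(g,f)=\mathbb E[(h,\Lambda g)(h,f)]$. Take the $r$-partition of $g$, and put

$$U_j=B(x_j,r),\qquad Y_j=(h,\Lambda g_j)=(h^{U_j},\Lambda g_j),\qquad V_j=(h^{U_j},f).$$

Rescaling $g_j$ to the unit ball shows that $\sup|\Lambda g_j|\le Cr^{-2s}(|g(x_j)|+O(r))$. Hence

$$\|Y_j\|_{L^3}\le Cr^{d/2-s}(|g(x_j)|+O(r)),\qquad\|V_j\|_{L^3}\le Cr^{d/2+s}(|f(x_j)|+O(r)),\tag{12}$$

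with $C$ independent of $g$ and $f$. Since $Y_j$ has conditional mean zero, $K(g,f)=\sum_j\mathbb E[Y_jV_j]$.

Write $e^{i(h,f)}=e^{i(\varphi^{U_j},f)}(1+iV_j+O(V_j^2))$ and condition on $\varphi^{U_j}$. The conditional covariance of $Y_j$ and $V_j$ is nonrandom, by polarization. Also, $\mathbb Ee^{i(\varphi^{U_j},f)}$ differs from $\chi(f)$ by at most $\mathbb E|V_j|$. Therefore

$$\mathbb E[Y_je^{i(h,f)}]=i\,\mathbb E[Y_jV_j]\,\chi(f)+O\big(\|Y_j\|_{L^3}\|V_j\|_{L^3}^2\big).$$

The errors sum to $O(r^{d/2+s})$. Letting $r\to0$ gives

$$\mathbb E[(h,\Lambda g)e^{i(h,f)}]=iK(g,f)\chi(f).$$

With $f=t\Lambda g$, this says that $\frac{d}{dt}\chi(t\Lambda g)=-tK(g,\Lambda g)\chi(t\Lambda g)$. So $(h,\Lambda g)$ is centered normal.

We next identify $K$. Equation 12 and a passage to Riemann sums give $|K(g,f)|\le C\int|gf|$. In particular, $K(g,1)=\int cg$ for some $c\in L^\infty(D)$. Moreover,

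$$K(g,f)-K(gf,1)=\sum_j\Big[K\big(g_j,f-f(x_j)\big)-K\big(g_j(f-f(x_j)),1\big)\Big]=O(r).$$

Thus $K(g,f)=\int cgf$, and symmetry of the covariance reads

$$\int c\,g\,\Lambda g'=\int c\,g'\,\Lambda g.$$

If $s$ is not an integer, functions with disjoint supports give $(c(x)-c(y))\kappa(x-y)=0$ almost everywhere. So $c$ is constant.

If $s$ is an integer, let $g'$ agree near $\operatorname{supp}g$ with a polynomial $b$ of degree less than $2s$. We obtain $\Lambda(bc)=0$ in $D$ for every such $b$. The $(2s-1)$-fold commutator of $\Lambda$ with multiplication by the $i$th coordinate therefore annihilates $c$. This commutator is $\pm(2s)!\,\partial_i$. Since $D$ is connected, $c$ is again constant.

In both cases $K(g,\Lambda g)=\gamma^2\|g\|_s^2$, and Lemma 6 applies. $\Box$

## 5 Discussion

Theorems 9 and 11 characterize the fractional Gaussian field for every $s>0$ and $d\ge1$. In particular, they cover the log-correlated field with zero boundary values in every dimension, and in odd dimensions they do so without moments. For $0<s<1$, Theorem 11 dispenses with the fourth moments, variance asymptotics, and Poisson kernel assumption of Aru and Woessner (2024). Our boundary condition is stated in terms of energy and theirs in terms of averages over thin shells, so their theorem is not literally a special case.

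Theorem 4 uses neither symmetry, ellipticity, nor translation invariance of $W$. For example, Corollary 5 applies to the Matérn symbols $(1+|\omega|^2)^s$. Their domain Markov property forces $Wh$ to be Gaussian exactly when $s$ is not an integer.

Two classifications remain incomplete. We have not listed the covariances that occur in Theorem 10 when $H<s-d/2$, and we have not listed all operators $P$ that satisfy Equation 8. By Theorem 4, both are questions about Gaussian covariances.
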